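# Self-Allocating Generative Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction covers a response with balls around generated samples, and its sets shrink when the samples go to the inputs that need them. The existing way to find those inputs regresses on input features, requires an offline pool of samples, and is not known to approach the best allocation. We show that the samples drawn at the test input carry almost all the required information. For a correct generator, a sequential rule that never looks at the input matches every allocation of counts and radii with average budget $B$, even one that knows all conditional distributions and sees future samples. It loses $O(\log\log B/\log B)$ in coverage and in relative volume radius, uniformly over all distributions and all dimensions. In fixed dimension no volume is lost, two batches of samples suffice, and this rate is minimax optimal. The upper bound extends to conditional coverage and to misspecified generators, at a cost of twice their total variation error. Finite-sample marginal coverage holds for every generator.

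## 1 Introduction

Conformal prediction turns any predictive model into sets with finite-sample coverage (Vovk et al., 2005). When the model can only be sampled, probabilistic conformal prediction (PCP) returns a union of balls around its samples (Wang et al., 2023). For simulators and large generative models, the number of samples is the main cost of this construction.

Zheng and Zhu (2026) asked how an average sampling budget should be divided among inputs. Their method, CASA, draws a large pool at each of many labeled inputs, regresses coverage and size on input features, and chooses counts from the fitted curves. They prove that the *optimal* allocation can be far better than a fixed count when modes are separated. Whether a procedure can attain it is left open, and a regression can succeed only if the features predict an input's difficulty. The extensions they propose include counts that respond to the samples already drawn, a theory without separated modes, and direct control of conditional coverage. They also note the cost of the offline pool. These lead to one question: *can the samples drawn at an input reveal how many samples it deserves, before the budget has been spent?*

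There are two reasons to doubt it. First, returns need not diminish once the radius is optimized. An input can be covered by a few large balls or by many small ones, and early samples can look worthless even when the second option is better. Second, in high dimension one rare sample can cover nearly the whole distribution. For this reason, the expected coverage of a union of balls cannot be estimated uniformly over dimensions (Maurer, 2022).

We nevertheless answer the question positively, with a procedure called SOLO (Sample-Only aLlOcation). The key observation is that the two obstacles never have to be overcome together. In low dimension, packing bounds limit the influence of rare samples, and a vanishing fraction of the samples suffices to forecast coverage and size. In high dimension, a polylogarithmic factor in volume is negligible per coordinate. One radius can then serve all large counts, which restores diminishing returns. The rare dominant samples are replaced by averages of ordinary ones.

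Our contributions are as follows. (*i*) We match a clairvoyant allocation for arbitrary distributions in every dimension, using no features and only a polylogarithmic number of unlabeled tuning inputs. (*ii*) We prove a matching lower bound over all sample-only stopping rules and all set shapes. In fixed dimension, perfect knowledge of the input for choosing counts and radii is therefore worth $\Theta(\log\log B/\log B)$ in coverage in the worst case. (*iii*) In high dimension we obtain a polynomial rate, and we show that some enlargement of the sets is necessary.

**Related work.** Refinements of PCP adapt the radius or shape at a fixed count (Plassier et al., 2025; Yang et al., 2026). Calibrated stopping rules give validity for generated outputs (Quach et al., 2024; Loaiza-Ganem et al., 2026). For discrete outputs, Noorani et al. (2025) stop when the estimated decrease in missing mass is small, and they optimize sampling and set construction separately. Adaptive species search (Rasmussen and Starr, 1979; Bubeck et al., 2013) is a discrete predecessor without a volume term. To our knowledge, no earlier result bounds the distance of a sampling rule from the joint frontier of size, coverage and budget. Like Gao et al. (2025), we compare high-dimensional sets by their volume radius, the $d$-th root of the volume.

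Several tools are borrowed. Pricing the constraints follows Zheng and Zhu (2026), and the prices are updated by online gradient steps (Zinkevich, 2003). Our extrapolation weights and their bias bound are those of Orlitsky et al. (2016), who smooth the estimator of Good and Toulmin (1956). Approximating a center by an average is Maurey's argument (Pisier, 1981), in the spirit of core-sets (Bădoiu et al., 2002), and we analyze it by sample compression (Littlestone and Warmuth, 1986). Our indistinguishable Poisson mixtures follow the approach of Polyanskiy and Wu (2019) and Jana et al. (2020).

## 2 Setup and Preliminaries

Let $X$ take values in an arbitrary space, let $Y\in\mathbb R^d$, and let $\mathcal P_x$ be the law of $Y$ given $X=x$. Given $X$, the samples $\widehat Y_1,\widehat Y_2,\ldots$ are i.i.d. from a generator $\widehat f(X)$ and independent of $Y$. The generator's error is $\Delta=\mathbb E\,\mathrm{TV}(\mathcal P_X,\widehat f(X))$. Write $\mathcal B(y,r)$ for a closed ball, $|\cdot|$ for Lebesgue measure, and

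$$U_k(r)=\bigcup_{j\le k}\mathcal B(\widehat Y_j,r),\qquad U_0(r)=\emptyset .$$

Fix a convex, nonincreasing, 1-Lipschitz function $\phi:[0,1]\to[0,1]$. The *risk* of a random set $\mathcal C$ is $R(\mathcal C)=\mathbb E\,\phi(\mathcal P_X(\mathcal C))$. The choice $\phi(c)=1-c$ gives marginal miscoverage. The choice $\phi(c)=(1-\alpha-c)_+$ gives the mean shortfall of coverage conditional on the input and the samples.

An *oracle allocation* chooses a count $\kappa\ge0$ and a radius $\rho\ge0$ from $X$, the entire infinite sequence of samples, and an independent seed. Its frontier is

$$R^*(V,B)=\inf\bigl\{R(U_\kappa(\rho)):\ \mathbb E|U_\kappa(\rho)|\le V,\ \mathbb E\kappa\le B\bigr\}.$$

This class contains PCP, its input-dependent-radius versions, and both variants of CASA with any features.

A *sample-only rule* does not observe $X$. It draws samples until a stopping time $T$ and returns a measurable set $\mathcal C$, using only those samples and an independent seed. Every draw counts toward $T$.

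Throughout, $\epsilon_B=\log\log B/\log B$. The accuracy parameter $\epsilon$ is at most a small absolute constant $\epsilon_0$, and $O(\cdot)$ hides absolute constants.

## 3 Methodology

### 3.1 Resource Allocation Representation

Fix an input and write $P=\widehat f(x)$. Charge $\tau>0$ per unit of volume and $1/K$ per sample. Put

$$\sigma(A)=\tau|A|,\qquad w(r)=\sigma(\mathcal B(0,r)),\qquad \ell(A)=\phi(P(A))+\sigma(A).$$

The oracle's priced cost is

$$\mathrm{OPT}(P)=\mathbb E\inf_{k\ge0,\,r\ge0}\bigl\{\ell(U_k(r))+k/K\bigr\}.\tag{1}$$

The empty set costs at most one, so only pairs with $k\le K$ and $\sigma(U_k(r))\le1$ matter. We approach (1) separately for every $P$, so that only the two prices need to be learned across inputs.

### 3.2 Proposed Algorithm

SOLO has three steps: (*i*) sample at given prices, (*ii*) tune the prices, and (*iii*) calibrate.

**Step 1: Sample at given prices.** There are two rules, each with a size factor $\Lambda$. Both first draw $N=\lceil\epsilon K\rceil$ samples, called *probes*, with empirical distribution $\widehat P$. Later samples are called *centers*, and $U_k(r)$ refers to them.

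*Forecasting rule* ($\Lambda=1$). Define the grids

$$\mathcal R=\bigl\{r: w(r)\in\{(1+\epsilon)^{-j}\}_{j\ge0}\cap[K^{-2},1]\bigr\},\qquad 
\mathcal K=\{K(1+\epsilon)^{-j}\}_{j\ge0}\cap[\epsilon\sqrt K/2,K].$$

Call $r$ *small* if $w(r)\le K^{-1/2}$, and *large* otherwise. Draw $N'\sim\mathrm{Poi}(N)$ centers, and let $H_r(y)$ count those in $\mathcal B(y,r)$. With $L\sim\mathrm{Poi}(\log(1/\epsilon))$, set

$$\psi_s(j)=\begin{cases}1-(1-s)^j,&0<s\le1,\\ 1-(1-s)^j\,\mathbb P(L\ge j),&s>1.\end{cases}$$

Forecast the coverage and size of $\mathrm{Poi}(u)$ balls by

$$\widehat c_u(r)=\int\psi_{u/N}(H_r)\,\mathrm d\widehat P,\qquad \widehat v_u(r)=\int\psi_{u/N}(H_r)\,\mathrm d\sigma .$$

Execute the candidate with the lowest score among the following.

- *Stop* and return $U_k(r)$, for $0\le k\le N'$ and $r\in\mathcal R$. The score is $\phi(\widehat P(U_k(r)))+\sigma(U_k(r))$.
- *Continue* with $u\in\mathcal K$ and a small $r\in\mathcal R$: draw $\mathrm{Poi}(u)$ fresh samples and return the union of their $r$-balls. The score is $\phi(\widehat c_u(r))+\widehat v_u(r)+u/K$, with $\widehat c_u(r)$ clipped to $[0,1]$.

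*Monitoring rule* ($\Lambda=\epsilon^{-5}(1+\epsilon)^d$).

1. Draw $N$ centers. For $1\le k\le N$, define $r_k$ by $\sigma(U_k(r_k))=1$, and set $r=r_N$. Let $j$ maximize $\widehat P(U_j(r_j))$, and set $A=U_j(r_j)\cup U_N(r)$.
2. Consider the balls of radius $(1+\epsilon)r$ centered at averages of $q=\lceil\epsilon^{-2}\rceil$ probes, with repetition allowed. While one of them has $\widehat P$-mass above $\epsilon^4$ outside $A$, add it to $A$.
3. Draw further centers, tracking $F_k=\widehat P(A\cup U_k(r))$ and $G_k=\phi(F_k)+k/K$ for $k\ge N$. At the first $k$ with $G_k\ge\min_{N\le i\le k}G_i+5\epsilon$, return $A\cup U_k(r)$.

We add two safeguards. A Poisson batch larger than $K$ is not drawn, and the rule returns $\emptyset$. A set with $\sigma(\mathcal C)>\Lambda$ is replaced by $\emptyset$.

**Proposition 1 (Priced guarantee).** *Use (a) the forecasting rule with $9^d\epsilon^{-4/\epsilon}\le K^{1/4}$, or (b) the monitoring rule with $K\ge\epsilon^{-10}$. Then $T\le3K$, and for every distribution $P$ on $\mathbb R^d$,*

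$$\mathbb E\bigl[\phi(P(\mathcal C))+\sigma(\mathcal C)/\Lambda+T/K\bigr]\le \mathrm{OPT}(P)+O(\epsilon).$$

The proof is in Appendix A.2.

**Step 2: Tune the prices.** Given targets $V,B>0$, set $V'=V/(1+2\epsilon)$ and $B'=B/(1+2\epsilon)$. A point $\theta=(a,b)$ of $\Theta=[\epsilon,1/\epsilon]^2$ specifies $\tau=a/V'$ and $K=B'/b$. Take i.i.d. unlabeled inputs $X_1,\ldots,X_m$, and start from $\theta_1=(1,1)$. Run Step 1 once at $X_i$ with prices $\theta_i$, obtain $(T_i,\mathcal C_i)$, and update

$$g_i=\Bigl(\frac{|\mathcal C_i|}{\Lambda V'}-1,\ \frac{T_i}{B'}-1\Bigr),\qquad \theta_{i+1}=\mathrm{Proj}_\Theta\bigl(\theta_i+g_i/\sqrt m\bigr).$$

At a new input, the *tuned rule* runs Step 1 with prices drawn uniformly from $\theta_1,\ldots,\theta_m$.

**Step 3: Calibration.** Run the tuned rule on $n$ calibration pairs and compute the scores $\mathrm{dist}(Y,\mathcal C)$, where the distance to $\emptyset$ is infinite. Let $\widehat q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, or $\infty$ if this rank exceeds $n$. At a test input, return $\widehat{\mathcal C}_\alpha=\{y:\mathrm{dist}(y,\mathcal C)\le\widehat q\}$.

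**Theorem 2 (Finite-sample marginal coverage).** *Suppose the calibration and test pairs are exchangeable, and independent of the generator and the tuned rule. Then $\mathbb P\{Y_{\rm test}\in\widehat{\mathcal C}_\alpha\}\ge1-\alpha$, whatever the value of $\Delta$.*

This is the standard split conformal guarantee (Appendix A.1). It remains valid if $V$ is selected on separate data.

### 3.3 Theoretical Analysis

We now compare SOLO with the oracle frontier. The constants $B_0,C_0,c_0$ below are absolute. Proofs are in Appendices A.3 and A.4.

**Theorem 3 (Oracle allocation from samples alone).** *Let $B\ge B_0$, $\epsilon=64\epsilon_B$, $\delta\in(0,1)$ and $m\ge C_0\epsilon^{-6}\log(4/\delta)$. Use the forecasting rule if $9^d\le B^{1/16}$, and the monitoring rule otherwise. For every $d$, $V$, law of $(X,Y)$ and generator, with probability at least $1-\delta$ the tuned rule satisfies*

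$$\mathbb ET\le B,\qquad \mathbb E|\mathcal C|\le(1+C_0\epsilon_B)^d\,V,\qquad R(\mathcal C)\le R^*(V,B)+C_0\epsilon_B+2\Delta .$$

*If $9^d\le B^{1/16}$, the size bound improves to $\mathbb E|\mathcal C|\le V$.*

Theorem 3 assumes nothing about modes, densities, tails or the dependence on $x$. Each tuning input costs one ordinary prediction, and $m$ does not depend on the input space. In low dimension, the output is an ordinary PCP set obtained in two batches.

**Corollary 4 (Calibrated size and conditional coverage).** *In the setting of Theorem 3, write $\xi=C_0\epsilon_B+2\Delta$.*

*(a) Let $\phi(c)=1-c$, and let the calibration pairs be i.i.d. Suppose $R^*(V,B)\le\alpha-\xi-\sqrt{\log(1/\delta)/(2n)}-1/n$. Then, with probability at least $1-2\delta$, the calibrated sets satisfy the size and budget bounds of Theorem 3.*

*(b) Let $\phi(c)=(1-\alpha-c)_+$. Suppose an oracle allocation of size at most $V$ and budget at most $B$ has $\mathcal P_X(U_\kappa(\rho))\ge1-\alpha$ almost surely. Then, on the event of Theorem 3, $\mathbb P\{\mathcal P_X(\mathcal C)<1-\alpha-t\}\le\xi/t$ for all $t>0$.*

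The rate is slow, and the next result shows that it cannot be improved.

**Theorem 5 (Matching lower bound).** *Let $\phi(c)=1-c$ and fix $d\ge1$. For every sufficiently large $B$, there are a law of $(X,Y)$, a generator with $\Delta=0$, and $V>0$ with the following property. Every sample-only rule with $\mathbb E|\mathcal C|\le(1+c_0\epsilon_B)V$ and $\mathbb ET\le(1+c_0\epsilon_B)B$ has*

$$R(\mathcal C)\ge R^*(V,B)+c_0\epsilon_B .$$

The rule may be fully sequential, may return sets of any shape, and may be designed for the law of $(X,Y)$. Offline data therefore cannot help it. For fixed $d$ and correct generators, Theorems 3 and 5 give

$$\sup_{\text{law},\,V}\ \inf_{\substack{\text{sample-only rules}\\ \mathbb E|\mathcal C|\le V,\ \mathbb ET\le B}}\bigl\{\mathbb P(Y\notin\mathcal C)-R^*(V,B)\bigr\}\asymp\frac{\log\log B}{\log B}.$$

The hard decision is the one identified by Zheng and Zhu (2026): whether to cover unseen modes by sampling them or by enlarging the radius. When volume is compared per coordinate, this decision becomes easier as $d$ grows.

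**Theorem 6 (Polynomial rate in high dimension).** *Let $B^{-1/12}\le\epsilon\le\epsilon_0$ and $m\ge C_0\epsilon^{-6}\log(4/\delta)$. With probability at least $1-\delta$, the tuned monitoring rule satisfies*

$$\mathbb ET\le B,\qquad \mathbb E|\mathcal C|\le\epsilon^{-5}(1+\epsilon)^dV,\qquad R(\mathcal C)\le R^*(V,B)+C_0\epsilon+2\Delta .$$

For $d\ge\log B$ and $\Delta=0$, the excess risk can thus be $O(B^{-1/12})$, while the volume radius grows by a factor $1+O(B^{-1/12}+d^{-1}\log B)$. Some such factor is necessary.

**Proposition 7 (Equal volume is unattainable in high dimension).** *Let $\phi(c)=1-c$ and fix an integer $B\ge10$. For every sufficiently large $d$, there are a law, a generator with $\Delta=0$, and $V>0$ such that every sample-only rule with $\mathbb ET\le B$ and $\mathbb E|\mathcal C|\le(1+\frac1{300B})^dV$ has $R(\mathcal C)\ge R^*(V,B)+1/20$.*

## 4 Conclusion

A generator's own samples can recover the gain of the best allocation of counts and radii, and in fixed dimension the loss has exact order $\log\log B/\log B$. Several limitations remain. First, our constants are large and we report no experiments. The results say nothing about budgets such as $B=5$, where features may be very useful. Second, we count generator calls and do not optimize computing time. Third, the oracle is restricted to unions of balls, and efficiency requires a generator close to the truth. Finally, we have not located the dimension at which equal volume becomes unattainable.

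## A Proofs and Theoretical Results

### A.1 Estimation and Coverage

Write $W=2\epsilon^{-2/\epsilon}$.

**Lemma 8 (Extrapolation weights).** *Let $0<s\le1/\epsilon$, $H\sim\mathrm{Poi}(x)$ and $h=1-e^{-sx}$. Then $|\psi_s|\le W$, and*

$$|\mathbb E\psi_s(H)-h|\le\epsilon h,\qquad \mathbb E\psi_s(H)^2\le W^2h,\qquad x\,\mathrm{Var}\,\psi_s(H)\le W^2/\min(s,1).$$

*Proof.* For $s\le1$, the variable $\psi_s(H)$ lies in $[0,1]$ and has mean $h$. Hence $x\,\mathrm{Var}\,\psi_s(H)\le xe^{-sx}\le1/s$, and the other claims are immediate.

For $s>1$,

$$2^j|1-\psi_s(j)|\le(2s)^j\,\mathbb P(L\ge j)\le\mathbb E(2s)^L\le W/2 .$$

Thus $|\psi_s|\le W$, and $x\,\mathrm{Var}\,\psi_s(H)\le W^2x\,\mathbb E4^{-H}=W^2xe^{-3x/4}\le W^2$. Since $\psi_s(0)=0$, also $\mathbb E\psi_s(H)^2\le W^2(1-e^{-x})\le W^2h$.

For the bias, let $E(z)=\sum_j(-z)^j\mathbb P(L\ge j)/j!$, so that $\mathbb E\psi_s(H)=1-e^{-x}E((s-1)x)$. Then $E(0)=1$ and

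$$E'(z)+E(z)=\epsilon J_0\bigl(2\sqrt{z\log(1/\epsilon)}\bigr).$$

The Bessel function $J_0$ is bounded by one on the real line, so $|E(z)-e^{-z}|\le\epsilon(1-e^{-z})$ for $z\ge0$. The bias is therefore at most $\epsilon(e^{-x}-e^{-sx})\le\epsilon h$. $\square$

Let the centers arrive at the times $\Gamma_1<\Gamma_2<\cdots$ of an independent unit-rate Poisson process. Let $\widetilde U_u(r)$ be the union of the $r$-balls that have arrived by time $u$. With $p(y)=P(\mathcal B(y,r))$, its mean coverage and size are

$$c_u(r)=\int(1-e^{-up})\,\mathrm dP,\qquad v_u(r)=\int(1-e^{-up})\,\mathrm d\sigma\le u\,w(r).$$

**Lemma 9 (Forecast error).** *For $0<u\le N/\epsilon$, the biases of $\widehat c_u$ and $\widehat v_u$ are at most $\epsilon c_u$ and $\epsilon v_u$, and*

$$\mathrm{Var}\,\widehat c_u\le\frac{2\cdot9^dW^2}{\min(u,N)},\qquad \mathrm{Var}\,\widehat v_u\le2^dW^2w(r)\,v_u .$$

*The same variance bounds hold for $P(\widetilde U_u(r))$ and $\sigma(\widetilde U_u(r))$.*

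*Proof.* Since $H_r(y)\sim\mathrm{Poi}(Np(y))$, Lemma 8 gives the biases. Put $Z(y)=\psi_{u/N}(H_r(y))$. The variables $Z(y)$ and $Z(y')$ are independent when $\|y-y'\|>2r$. Otherwise, their covariance is at most the average of their variances. Hence, for $\mu\in\{\sigma,P\}$,

$$\mathrm{Var}\int Z\,\mathrm d\mu\le\int\mathrm{Var}\,Z(y)\;\mu(\mathcal B(y,2r))\,\mathrm d\mu(y).$$

For $\mu=\sigma$, Lemma 8 gives the claim. For $\mu=P$, Lemma 8 and Fubini's theorem bound the right side by

$$\frac{W^2}{\min(u,N)}\int\Bigl(\int_{\mathcal B(y',2r)}\frac{\mathrm dP(y)}{p(y)}\Bigr)\mathrm dP(y').$$

A ball of radius $2r$ can be partitioned into at most $9^d$ sets of diameter at most $r$. On each such set $S$ we have $p\ge P(S)$, so the inner integral is at most $9^d$. Sampling the probes adds at most $W^2/N$ to the variance.

For the last claim, repeat the argument with $u$ in place of $N$, noting that $\psi_1(j)=\mathbb 1\{j\ge1\}$. $\square$

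**Lemma 10 (Volume growth).** *(a) For $t\ge1$, $\sigma(U_k(tr))\le t^d\sigma(U_k(r))$ (Kneser, 1951).*

*(b) For the data-dependent radius $r_N$ of the monitoring rule and $k\ge N$, $\mathbb E\,\sigma(U_k(r_N))\le1+2k/(N+1)$.*

*Proof.* (a) Within each Voronoi cell, contraction by $1/t$ toward its center maps $U_k(tr)$ into the part of $U_k(r)$ in that cell.

(b) Among the first $N+1$ centers, let $\rho_i$ be the radius at which the balls around all centers except the $i$-th have a union of $\sigma$-measure one. Set

$$E_i=\mathcal B(\widehat Y_i,\rho_i)\setminus\bigcup_{j\ne i}\mathcal B(\widehat Y_j,\rho_i).$$

The sets $E_i$ are disjoint, because $\widehat Y_i$ is the unique nearest center on $E_i$. Let $i^*$ maximize $\rho_i$. Every $E_i$ with $i\ne i^*$ lies in $\bigcup_{j\ne i^*}\mathcal B(\widehat Y_j,\rho_{i^*})$, which has measure one. Also $\sigma(E_{i^*})\le w(\rho_{i^*})\le1$. Thus $\sum_i\sigma(E_i)\le2$, and exchangeability gives $\mathbb E\sigma(E_{N+1})\le2/(N+1)$. Since $\rho_{N+1}=r_N$, this bounds the expected volume that each later ball adds to $U_N(r_N)$. $\square$

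**Proof of Theorem 2.** Condition on the generator and the tuned rule, and attach an independent seed to each pair. The scores are then exchangeable. The test score therefore exceeds $\widehat q$ with probability at most $\alpha$. $\square$

### A.2 Optimization

The monitoring rule stops by $\bar k=\lfloor2K\rfloor$, because $G_N\le1+N/K$ and $G_{\bar k}\ge2-1/K$. With the safeguards, both rules thus have $T\le3K$ and priced cost at most $5$. Neither safeguard increases the cost, since each replaces a charge above one by at most $\phi(0)\le1$. We may therefore analyze the rules without safeguards and discard events of probability $O(\epsilon)$.

**Proof of Proposition 1(a).** The hypothesis gives $9^dW^2\le4K^{1/4}$ and $K^{1/8}\ge\epsilon^{-6}$. Identify the $N'$ centers with the arrivals in $[0,N]$ of the sequence that defines (1). The *value* of a stopping candidate is $\ell(U_k(r))$, and that of a continuing candidate is $\phi(c_u(r))+v_u(r)+u/K$. Let $z^*\le1$ be the smallest value.

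*The selected candidate is nearly the best.* There are $O(\epsilon^{-2}\log^2K)$ continuing candidates. For each, Lemma 9 and Chebyshev's inequality give

$$|\widehat c_u-c_u|\le2\epsilon,\qquad|\widehat v_u-v_u|\le2\epsilon(1+v_u),$$

except with probability $O(\epsilon^{-3}K^{-1/4})$. The total failure probability is $O(\epsilon)$. By Hoeffding's inequality, $|\widehat P-P|\le\epsilon$ on all stopping candidates, except with probability $2(N+1)|\mathcal R|e^{-2N\epsilon^2}=O(\epsilon)$.

On these events, a candidate of value $z$ has a score within $4\epsilon(1+z)$ of $z$. The selected candidate therefore has value at most $z^*+O(\epsilon)$. Executing a continuing candidate costs, in expectation, at most its value plus the standard deviation of $P(\widetilde U_u(r))$, which is $O(\epsilon)$. The first batch costs $2N/K=O(\epsilon)$ in expectation. It remains to show that $\mathbb Ez^*\le\mathrm{OPT}(P)+O(\epsilon)$.

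*Regular sample paths.* For each large $r\in\mathcal R$, partition $\mathbb R^d$ into the Voronoi cells of a fixed maximal $r/2$-separated set. Each cell has diameter at most $r$ and $\sigma$-measure at least $4^{-d}w(r)$. With probability $1-O(\epsilon)$, the following hold.

1. For all continuing candidates, $|P(\widetilde U_u(r))-c_u|\le\epsilon$ and $|\sigma(\widetilde U_u(r))-v_u|\le\epsilon(1+v_u)$. This follows from Lemma 9 as above.
2. $\Gamma_k\le k+\epsilon K$ for all $k\le K$, by Kolmogorov's inequality.
3. In each partition, every cell of $P$-mass at least $2\log K/N$ contains one of the first $N'$ centers. There are at most $N$ such cells, and each is empty with probability at most $K^{-2}$.

*Every oracle choice is matched.* Assume 1–3, and take $k\ge1$ and $\rho$ with $z=\ell(U_k(\rho))+k/K\le1$. Round $\rho$ up to $r\in\mathcal R$. This adds at most $\epsilon$ to the size, by Lemma 10(a) or, if $\rho$ is below the grid, because $kw(r)\le2/K$. In particular $\sigma(U_k(r))\le2$.

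Suppose $r$ is large. If $k\le N'$, then $U_k(r)$ is itself a candidate. Otherwise, the cells meeting $U_k(r)$ lie in $U_k(2r)$, so by Lemma 10(a) there are at most $2\cdot8^d\sqrt K$ of them. A cell containing one of the first $N'$ centers lies in $U_{N'}(r)$. By 3,

$$P\bigl(U_k(r)\setminus U_{N'}(r)\bigr)\le4\cdot8^d\sqrt K\log K/N\le\epsilon .$$

The candidate $U_{N'}(r)$ thus has value at most $z+2\epsilon$.

Suppose $r$ is small. If $\Gamma_k>K$, then $z\ge1-\epsilon$ by 2, and the empty set suffices. Otherwise, let $u$ be the smallest element of $\mathcal K$ with $u\ge\Gamma_k$. By 1, $c_u\ge P(U_k(r))-\epsilon$. If $u=\min\mathcal K$, then $v_u\le uw(r)\le\epsilon$ and $u/K\le\epsilon$. If not, $u^-=u/(1+\epsilon)$ lies in $\mathcal K$ and precedes $\Gamma_k$. Concavity of $u\mapsto v_u$, together with 1 and 2, then gives

$$v_u\le(1+\epsilon)v_{u^-}\le\sigma(U_k(r))+O(\epsilon),\qquad u/K\le k/K+O(\epsilon).$$

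In all cases $z^*\le z+O(\epsilon)$. Choices with $k=0$ or $z>1$ are matched by the empty set. Taking the infimum and then expectations completes the proof. $\square$

**Proof of Proposition 1(b).**

*Size.* At most $\epsilon^{-4}$ balls are added to $A$, and each has measure at most $(1+\epsilon)^d$ because $w(r)\le1$. By Lemma 10(b),

$$\mathbb E\sigma(\mathcal C)\le2+4/\epsilon+\epsilon^{-4}(1+\epsilon)^d=O(\epsilon\Lambda).$$

*No later sample is dominant.* We claim that every ball of radius $r$ has $\widehat P$-mass at most $\epsilon^4$ outside the final $A$. Let $S$ be the set of probes in $\mathcal B(z,r)\setminus A$, and suppose it is nonempty. Projecting $z$ onto the convex hull of $S$ does not increase its distance to any point of $S$. We may thus assume that $z$ is the mean of a random point of $S$. The average of $q$ independent copies of this point has mean squared distance at most $r^2/q$ from $z$. Some average is therefore within $\epsilon r$ of $z$, and its ball of radius $(1+\epsilon)r$ contains $S$. Since the loop has ended, $\widehat P(S)\le\epsilon^4$.

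*Stopping is nearly optimal.* Condition on the probes and the first $N$ centers. The mean of $F_k$ is

$$f_k=\widehat P(A)+\int_{A^c}\bigl\{1-(1-p)^{k-N}\bigr\}\,\mathrm d\widehat P,$$

which is nondecreasing and concave in $k$. Deleting one later center lowers $F_k$ by at most $\epsilon^4$, and these decrements sum to at most one. The Efron–Stein inequality gives $\mathrm{Var}\,F_k\le\epsilon^4$.

Split $\{N,\ldots,\bar k\}$ into at most $2/\epsilon$ intervals on which $\lfloor f_k/\epsilon\rfloor$ is constant, and apply Chebyshev's inequality at their endpoints. By monotonicity, $\max_k|F_k-f_k|\le2\epsilon$ with probability at least $1-4\epsilon$. On this event, $G_k$ is within $2\epsilon$ of the convex sequence $\bar G_k=\phi(f_k)+k/K$.

Let $\widehat k$ be the stopping index. The stopping condition forces $\bar G_{\widehat k}>\bar G_i$ for some $i<\widehat k$. By convexity, $\bar G$ is nondecreasing from $\widehat k$ on, so $G_{\widehat k}\le G_k+4\epsilon$ for $\widehat k\le k\le\bar k$. The rule did not stop at $\widehat k-1$, and $G_{\widehat k}\le G_{\widehat k-1}+1/K$. Hence

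$$G_{\widehat k}\le\min_{N\le k\le\bar k}G_k+6\epsilon.\tag{2}$$

*The probes generalize.* Now condition on all centers. Consider every union of a set $U_j(r_j)$, a set $U_k(r)$ with $0\le k\le\bar k$, and at most $\epsilon^{-4}$ of the balls from the rule's second step. Each union is specified by $j$, $k$ and a list of at most $s=2\epsilon^{-6}\le\epsilon N$ probe indices. There are at most $(2K+1)^2(N+1)^s$ specifications.

For each specification, apply Hoeffding's inequality to the unlisted probes. This gives $|\widehat P-P|\le2\epsilon$ on all these unions, except with probability $\exp\{O(\epsilon^{-6}\log K)-\epsilon^3K\}$. This probability is at most $\epsilon$, because $\epsilon^9K\ge K^{1/10}$.

*Comparison.* Take $(k,\rho)$ with $k\le K$ and $\sigma(U_k(\rho))\le1$. If $1\le k\le N$, then $\rho\le r_k$, so the choice of $j$ gives $P(U_k(\rho))\le F_N+2\epsilon$. The same bound is trivial for $k=0$. If $k>N$, then $\rho\le r_N$, so $P(U_k(\rho))\le F_k+2\epsilon$. In each case, (2) gives

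$$\phi(P(\mathcal C))+T/K\le G_{\widehat k}+O(\epsilon)\le\phi(P(U_k(\rho)))+k/K+O(\epsilon).$$

Take the infimum, take expectations, and add the size bound. $\square$

### A.3 Upper Bounds for Section 3.3

**Lemma 11 (From prices to constraints).** *Suppose Proposition 1 applies for all $K\ge\epsilon B/2$, and $m\ge C_0\epsilon^{-6}\log(4/\delta)$. With probability at least $1-\delta$, the tuned rule has $\mathbb ET\le B$, $\mathbb E|\mathcal C|\le\Lambda V$ and $R(\mathcal C)\le R^*(V,B)+O(\epsilon)+2\Delta$.*

*Proof.* Replacing $\mathcal P_X$ by $\widehat f(X)$ changes every risk by at most $\Delta$, so it suffices to treat $\Delta=0$. Let $R(\theta)$ and $g(\theta)$ be the risk and the mean update vector at prices $\theta=(a,b)$.

Take an oracle allocation feasible for $(V,B)$. Use it with probability $1/(1+2\epsilon)$, and otherwise use no samples. The result is feasible for $(V',B')$, and its risk is larger by at most $2\epsilon$. Thus $\mathbb E\,\mathrm{OPT}(\widehat f(X))\le R^*(V,B)+2\epsilon+a+b$. Proposition 1 now gives

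$$R(\theta)+\langle\theta,g(\theta)\rangle\le R^*(V,B)+O(\epsilon)\qquad(\theta\in\Theta).\tag{3}$$

The safeguards imply $\|g_i\|\le4/\epsilon$. For each $\theta\in\Theta$,

$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-\tfrac2{\sqrt m}\langle\theta-\theta_i,g_i\rangle+\tfrac1m\|g_i\|^2 .$$

Summing gives $m^{-1}\sum_i\langle\theta-\theta_i,g_i\rangle\le9\epsilon^{-2}m^{-1/2}\le\epsilon$. The terms $\langle\theta-\theta_i,g(\theta_i)-g_i\rangle$ are martingale differences bounded by $12/\epsilon^2$. By Azuma's inequality, their average is at most $\epsilon$ at all four corners of $\Theta$, with probability at least $1-\delta$.

Let $\bar R$ and $\bar g$ be the averages of $R(\theta_i)$ and $g(\theta_i)$, which describe the tuned rule. Averaging (3) shows that, at each corner,

$$\bar R+\langle\theta,\bar g\rangle\le R^*(V,B)+O(\epsilon).$$

Both coordinates of $\bar g$ are at least $-1$. The corner $(\epsilon,\epsilon)$ gives the risk bound. The corners $(1/\epsilon,\epsilon)$ and $(\epsilon,1/\epsilon)$ bound both coordinates by $\epsilon(1+O(\epsilon))\le2\epsilon$, which gives the size and budget bounds. $\square$

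**Proof of Theorem 6.** We have $\epsilon B/2\ge\epsilon^{-11}/2\ge\epsilon^{-10}$, so Lemma 11 applies to the monitoring rule. $\square$

**Proof of Theorem 3.** For large $B_0$, the choice $\epsilon=64\epsilon_B$ gives $B^{-1/12}\le\epsilon\le\epsilon_0$, $\epsilon^{-4/\epsilon}\le B^{1/16}$ and $\epsilon B/2\ge\sqrt B$.

If $9^d\le B^{1/16}$, then $9^d\epsilon^{-4/\epsilon}\le B^{1/8}\le K^{1/4}$, and Lemma 11 applies with $\Lambda=1$. Otherwise $d>\log B/(16\log9)$, so

$$(1+\epsilon)\epsilon^{-5/d}\le(1+\epsilon)\exp(80\log9\cdot\epsilon_B)=1+O(\epsilon_B).$$

Theorem 6 then gives the claim. $\square$

**Proof of Corollary 4.** For (a), condition on the event of Theorem 3. By Hoeffding's inequality, at least $n(1-\alpha)+1$ calibration scores vanish with probability at least $1-\delta$. Then $\widehat q=0$, and $\widehat{\mathcal C}_\alpha=\mathcal C$ because $\mathcal C$ is closed. For (b), $R^*(V,B)=0$, and Markov's inequality applies. $\square$

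### A.4 Lower Bounds for Section 3.3

**Proof of Theorem 5.** We construct two equally likely types of input. At type 0 it is best to sample the modes, and at type 1 it is best to cover the whole support. Limits are taken as $B\to\infty$ with $d$ fixed. Set

$$J=\lceil2\log B\rceil,\qquad\beta=\frac{\log J}{32J},\qquad\eta=\frac\beta{4e}\asymp\epsilon_B .$$

*Two mass profiles.* The Laguerre polynomials $L_j$ are orthonormal for $e^{-x}\mathrm dx$ on $[0,\infty)$, and $e^{-x}L_j(x)$ has Laplace transform $s^j/(s+1)^{j+1}$. Define a signed measure on $[0,\infty)$ by

$$\nu(\mathrm du)=\delta_0(\mathrm du)-\beta e^{-\beta u}\sum_{j=0}^{J-1}L_j(\beta u)\,\mathrm du .$$

Summing a geometric series shows that its Laplace transform is $(s/(s+\beta))^J$. Its positive and negative parts therefore have a common mass $Z\ge1$. By Cauchy–Schwarz, $Z\le\sqrt J$ and $\int u\,\mathrm d|\nu|\le\sqrt{2J}/\beta$. Put

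$$\pi_1=\frac{\delta_8}2+\frac{\nu^+}{2Z},\qquad\pi_0=\frac{\delta_8}2+\frac{\nu^-}{2Z},\qquad M_i(s)=\int e^{-su}\,\pi_i(\mathrm du).$$

These probability measures have means $O(J^{3/2})$, and

$$M_1(s)-M_0(s)=\frac1{2Z}\Bigl(\frac s{s+\beta}\Bigr)^J.\tag{4}$$

The function $M_i(s)+s$ equals one at zero. On $[0,1/8]$, its derivative is at most $1-4/e<-2/5$. It therefore attains its minimum $\gamma_i\in(0,1)$ at some $s_i\in[1/8,1]$, and it is at least $\gamma_i+1/40$ on $[0,1/16]$. Evaluating (4) at $s_1$ gives

$$\gamma_1-\gamma_0\ge\frac{e^{-8\beta J}}{2\sqrt J}=\frac{J^{-3/4}}2\ge2\eta$$

for large $B$. With $\tau=(\gamma_0+\gamma_1)/2$, it follows that for all $s\ge0$,

$$\begin{aligned}s+\min\{\tau,M_0(s)\}&\ge\gamma_0+\eta\,\mathbb 1\{s\le\eta\},\\ s+\min\{\tau,M_1(s)\}&\ge\tau+\eta\,\mathbb 1\{s>\eta\}.\end{aligned}\tag{5}$$

Both right sides are at most one.

*The inputs.* Let $K=2(B-B^{2/3})/s_0$, so that $B\le K\le16B$, and let $Q=[0,1]^d$. For type $i$, draw a Poisson process $\{u_a\}$ on $(0,\infty)$ with intensity $K\pi_i(\mathrm du)/u$, and independent uniform locations $z_a\in Q$. Form the measure

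$$\mu=\sum_a\frac{u_a}K\,\delta_{z_a}+\pi_i(\{0\})\,\mathrm{Leb}|_Q .$$

Its total mass has mean one. This mass is almost surely positive, because type 1 has a diffuse part and type 0 has infinitely many atoms. Let $X=(i,\mu)$ and $\mathcal P_X=\widehat f(X)=\mu/\mu(Q)$.

*Missing mass.* Realize the samples, in time order, as a Poisson process with conditional intensity $K\mu(\mathrm dy)\,\mathrm ds$. Let $n(s)$ count the arrivals by time $s$, and let $D(s)$ be the $\mu$-mass of the points not yet sampled. By Campbell's formulas, $D(s)$ and $n(s)/K$ have means $M_i(s)$ and $s$. For $s\le2$, both have variance $O(J^{3/2}/K)$.

Apply Chebyshev's inequality with deviation $K^{-1/5}$ on a grid of mesh $K^{-1/5}$ in $[0,2]$. Both processes are monotone, and $M_i$ is $O(J^{3/2})$-Lipschitz. Outside an event of probability $O(J^{3/2}K^{-2/5})$, the $k$-th arrival thus occurs at time $k/K+O(K^{-1/5})$ for all $k\le K$, and $|D-M_i|=O(J^{3/2}K^{-1/5})$ on $[0,2]$. The $\mathcal P_X$-mass $m_k$ that is unseen after $k$ samples therefore satisfies

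$$\mathbb E_i\max_{k\le K}|m_k-M_i(k/K)|=o(\eta).\tag{6}$$

*The types are initially indistinguishable.* Let $t=2\eta$. For $j\ge1$, count the locations sampled exactly $j$ times by time $t$. Under type $i$, these counts are independent Poisson variables. The $j$-th has mean $Kt/j$ times the coefficient of $z^{j-1}$ in $M_i(t(1-z))$. Given the counts, the locations and times are uniform under both types.

The power series $t(1-z)/(\beta+t-tz)$ has coefficient $\ell_1$ norm at most $2t/\beta=1/e$, and this norm is submultiplicative. By (4), the two sequences of means differ by at most $Kte^{-J}=o(1)$ in $\ell_1$. This bounds the total variation distance between the processes up to time $t$. Moreover, $n(t)\ge\eta K$ with probability $1-o(1)$. Every sample-only stopping time therefore satisfies

$$\mathbb P_0(T\le\eta K)+\mathbb P_1(T>\eta K)\ge1-o(1).\tag{7}$$

*Cost of an arbitrary rule.* Condition on the type, the weights, the seed, the identities of the atoms drawn, and the locations of the first $T$ samples. The unseen atoms remain uniform on $Q$. The conditional miscoverage is thus at least $m_T(1-|\mathcal C\cap Q|)$, and adding $\tau|\mathcal C|$ gives at least $\min\{\tau,m_T\}$.

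On $\{T\le K\}$, apply (5) and (6). On $\{T>K\}$, the term $T/K$ alone exceeds the right sides of (5). With (7), we obtain

$$R(\mathcal C)+\tau\,\mathbb E|\mathcal C|+\frac{\mathbb ET}K\ge\frac{\gamma_0+\tau}2+\frac\eta2-o(\eta).\tag{8}$$

*Cost of the oracle.* At type 0, use $\lfloor s_0K\rfloor$ samples and radius zero. The size is zero, and by (6) the miscoverage is $M_0(s_0)+o(\eta)$.

At type 1, use $\lceil\sqrt K\rceil$ samples and radius $r=\sqrt d\,K^{-1/(4d)}$. The size is at most $(1+2r)^d=1+o(\eta)$. Partition $Q$ into at most $2^dK^{1/4}$ cubes of diameter at most $r$. Since $p(1-p)^k\le1/k$, the cubes without a sample have expected total mass at most $2^dK^{-1/4}=o(\eta)$. This bounds the miscoverage.

The mean count is at most $B-B^{2/3}+O(\sqrt B)\le B$. Take $V=(1+2r)^d/2$. Since $B/K=s_0/2+o(\eta)$,

$$R^*(V,B)+\tau V+\frac BK\le\frac{\gamma_0+\tau}2+o(\eta).\tag{9}$$

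Finally, $\tau V+B/K\le1+o(1)$. Choose $c_0$ so that $c_0\epsilon_B\le\eta/5$ for large $B$. For any rule in the statement, subtracting (9) from (8) gives $R(\mathcal C)-R^*(V,B)\ge\eta/2-\eta/5-o(\eta)\ge c_0\epsilon_B$. $\square$

**Proof of Proposition 7.** We adapt the rare-center example of Maurer (2022). Limits are taken as $d\to\infty$. Draw $z\sim\mathcal N(0,I_d)$ and set $p=1/(5B)$. With probability $4/5$, the input has type 0 and response law $\mathcal N(z,I_d)$. Otherwise, it has type 1 and response law $(1-p)\mathcal N(z,I_d)+p\,\delta_z$. The generator equals the response law.

The oracle uses no samples at type 0. At type 1, it uses $5B$ samples and radius $r=(d+d^{2/3})^{1/2}$. It then draws $z$ with probability at least $1-1/e$, so its marginal coverage is at least $0.126-o(1)$. Its size is at most $V=B|\mathcal B(0,r)|=(2\pi e+o(1))^{d/2}$.

A sample-only rule with budget $B$ has $\mathbb E_0T\le5B/4$. Obtain a type-1 run from a type-0 run by replacing the response and each sample by $z$, independently with probability $p$. The outcomes differ with probability at most $p(\mathbb E_0T+1)\le0.27$. The rule's marginal coverage is therefore at most $\mathbb P_0(Y\in\mathcal C)+0.054$.

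By Markov's inequality, $\mathbb P_0(T>125B)\le0.01$. Under type 0, given $T=k\le125B$ and the samples, $Y$ is Gaussian with covariance $(1+\frac1{k+1})I_d$. Except with probability $o(1)$, its conditional density at $Y$ is at most

$$D=\bigl\{2\pi e\bigl(1+\tfrac1{126B}\bigr)-o(1)\bigr\}^{-d/2}.$$

Hence $\mathbb P_0(Y\in\mathcal C)\le0.01+o(1)+D\,\mathbb E_0|\mathcal C|$. The last term tends to zero, because $\mathbb E_0|\mathcal C|\le\frac54(1+\frac1{300B})^dV$ and $(1+\frac1{300B})^2<1+\frac1{126B}$. The rule covers with probability at most $0.064+o(1)$, which is more than $1/20$ below the oracle for large $d$. $\square$
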